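# Self-normalized jump tests after pre-averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Chan (2026) self-normalize a high-frequency jump test by differencing lag-augmented multipower variations. They ask whether the method can be combined with pre-averaging when microstructure noise does not vanish. We study this question for statistics summed over all starting points, with moving-average noise that is independent of the price and has all moments.

Suppose first that the windows in each summand lie on a grid whose spacing is at least twice their length. Then both covariance properties that Ma and Chan identify as needed survive pre-averaging. Nevertheless, no self-normalized jump statistic built from realized variance and multipower variations, with exponents at most one that sum to two, has a pivotal null limit. This holds for every weight shape and every choice of grid lags, coefficients and homogeneous aggregation.

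We then remove the obstruction by recomputing the statistic on sums and differences of lagged returns. For every even, locally Lipschitz kernel with polynomially bounded gradient, fixed lags produce asymptotically independent copies of the estimation error. The resulting jump test has a Student-$t$ null limit and is consistent without thresholding. Its lags are shortest up to a factor of two among linear mixing schemes that work for all kernels and weights.

## 1 Introduction

### 1.1 Motivation

A standard jump test compares realized variance with a jump-robust estimator of integrated variance. Ma and Chan (2026) divide this difference by the spread of several multipower variations with carefully chosen lags. They obtain a Student-$t$ limit, and more accurate size in simulations. Their theory permits Gaussian noise of variance $O(M^{-5/4})$, where $M$ is the number of returns.

For non-vanishing noise, they suggest pre-averaging (Jacod et al., 2009) as a direction for future work. They name two properties that would have to be checked: equal covariances between the multipower variations and the jump estimator, and compound symmetry among the multipower variations.

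Existing pre-averaged tests of this type rely on consistent variance estimation; see Podolskij and Vetter (2009) and Aït-Sahalia, Jacod and Li (2012). The direct variance estimator for pre-averaged bipower variation need not be positive. The subsampling estimator of Christensen et al. (2017) is positive, but requires a growing number of subsamples, formed from blocks that contain a growing number of windows. Christensen, Timmermann and Veliyev (2026) use a jump-robust version of it under heteroskedastic and dependent noise.

Our construction is closest in aim to the orthogonal samples of Subba Rao (2018). These are uncorrelated copies of a weighted periodogram of a stationary series, obtained by shifting frequencies. We use Gaussian rotation invariance instead, a device familiar from rotation tests (Langsrud, 2005). The new point is that a two-point rotation at a fixed lag gives exact orthogonality for arbitrary even kernels of a serially dependent Gaussian process.

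### 1.2 Background

We observe $Y_i=X_{i/M}+\varepsilon_i$ for $i=0,\dots,M$. The price is defined on $(\Omega,\mathcal F,(\mathcal F_t),\mathsf P)$. The null hypothesis is the following model, which permits leverage and volatility jumps.

**Assumption 1 (Continuous price).** We have
$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s,\qquad \sigma_t=\sigma_0+\int_0^t\tilde\mu_s\,ds+\int_0^t\tilde\sigma_s\,dW_s+N_t .$$
Here $W$ is a Brownian motion, and $N$ is a locally square-integrable martingale orthogonal to $W$ with $\langle N\rangle_t=\int_0^ta_s\,ds$. The processes $\mu,\tilde\sigma$ are adapted and càdlàg, and $\tilde\mu,a$ are progressively measurable and locally bounded. Almost surely, $\inf_{t\le1}\sigma_t>0$.

**Assumption 2 (Noise and weights).**

(i) The noise is $\varepsilon_i=\sum_{l=1}^{q_0}\vartheta_le_{i+l}$ for constants $\vartheta_l$. The $e_j$ are i.i.d., independent of $\mathcal F$, with mean zero, variance one and all moments finite.

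(ii) The weight $w$ is absolutely continuous on $\mathbb R$ and vanishes outside $(0,1)$. Moreover, $\int w^2=1$ and $w'$ has bounded variation.

(iii) The window length is $k=\lfloor\tau M^{1/2}\rfloor$ for a constant $\tau>0$.

Put $\delta=k/M$ and $\nu=|\sum_l\vartheta_l|/\tau$. The normalized pre-averaged returns are
$$\bar y_i=\delta^{-1/2}\sum_{j=1}^kw(j/k)(Y_{i+j}-Y_{i+j-1}).$$

### 1.3 Review of pre-averaged functionals

A *kernel* is a continuous function $F$ on some $\mathbb R^{d+1}$ that has polynomial growth and satisfies $F(-x)=F(x)$. It is *regular* if it is locally Lipschitz with a gradient of polynomial growth. Define
$$V(F)=\frac1M\sum_{i=0}^{M-(d+1)k}F(\bar y_i,\bar y_{i+k},\dots,\bar y_{i+dk}).$$

Write $\gamma_f(s)=\int f(u)f(u+s)\,du$. For a constant $\sigma>0$, let $\xi$ be the centered stationary Gaussian process with covariance $\sigma^2\gamma_w+\nu^2\gamma_{w'}$. With $\mathbf x_s=(\xi_s,\xi_{s+1},\dots,\xi_{s+d})$, set
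$$m_F(\sigma)=\mathsf EF(\mathbf x_0),\qquad R_\sigma(F,G)=\int_{\mathbb R}\mathsf{Cov}\{F(\mathbf x_0),G(\mathbf x_s)\}\,ds .$$
The next result extends the bipower limit theorem of Podolskij and Vetter (2009) to the kernels that we need. Its proof follows their approach and that of Jacod et al. (2009).

**Theorem 1 (Stable limit).** Let $F$ be a vector of kernels, and suppose Assumptions 1 and 2 hold. Suppose either that (a) $F$ is regular, or that (b) $\mu=0$ and $\sigma$ is deterministic and Lipschitz. Then
$$\delta^{-1/2}\Big\{V(F)-\int_0^1m_F(\sigma_t)\,dt\Big\}$$
converges stably to a vector that, given $\mathcal F$, is centered Gaussian with covariance $\int_0^1R_{\sigma_t}(F,F)\,dt$.

Call $F$ *centered* if it has mean zero at i.i.d. standard normal arguments. A *jump kernel* is a centered kernel $F(x)=x_0^2-g(x)$, where $g$ is two-homogeneous and vanishes on the coordinate axes. For such a kernel, $m_F\equiv0$. Bipower variation, with $g=(\pi/2)|x_0x_1|$, gives a regular jump kernel. So do the minimum and median variations of Andersen, Dobrev and Schaumburg (2012).

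Section 2 shows that, with separated windows, compound symmetry survives but pivotality is impossible within the multipower class. Section 3 constructs a self-normalizer for all regular kernels and bounds the lags that such a construction needs. Section 4 discusses limitations. All proofs are in the supplement.

## 2 Multipower variations after pre-averaging

### 2.1 Survival of compound symmetry

Call $w$ *separated* if it vanishes outside $(0,1/2)$. Consecutive windows in a summand are then divided by a gap at least as long as a window. Any weight shape can be rescaled to be separated.

Let $(Z_a,Z_a')_{a\in\mathbb Z}$ be i.i.d. standard normal pairs with correlation $r$, and define
$$P_{F,G}(r)=\sum_{h\in\mathbb Z}\mathsf{Cov}\{F(Z_0,\dots,Z_d),G(Z'_h,\dots,Z'_{h+d})\}.$$
If $w$ is separated and $|u|\le1/2$, the pairs $(\xi_a,\xi_{a+u})$, $a\in\mathbb Z$, are i.i.d. For two-homogeneous kernels, it follows that
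$$R_\sigma(F,G)=c_\sigma^2\int_{-1/2}^{1/2}P_{F,G}\{\rho_\kappa(u)\}\,du,\qquad \rho_\kappa=(1-\kappa)\gamma_w+\kappa\frac{\gamma_{w'}}{\gamma_{w'}(0)}. \tag{1}$$
Here $c_\sigma=\sigma^2+\nu^2\gamma_{w'}(0)$, and $\kappa=1-\sigma^2/c_\sigma$ is the share of the variance that is due to noise.

Fix $b\ge1$, $n\ge3$ and $\ell\ge2$. The lag-augmented kernels of Ma and Chan are
$$Q_j(x)=\prod_{a\in\mathcal I_j}\frac{|x_a|^{2/n}}{\mathsf E|Z_0|^{2/n}},\qquad \mathcal I_j=\{0\}\cup\{j+1+i(b+\ell+1):0\le i\le n-2\},$$
for $b\le j<b+\ell$.

**Proposition 1 (Compound symmetry).** Let $w$ be separated and let $F$ be a jump kernel on $\mathbb R^{b+1}$. Then $R_\sigma(F,Q_j)$ does not depend on $j$, and $R_\sigma(Q_j,Q_{j'})$ depends on $(j,j')$ only through whether $j=j'$.

Thus orthonormal contrasts of the $Q_j$ still have equal long-run variances, and are uncorrelated with each other and with $F$. A pivotal limit also needs their variance to be a fixed multiple of that of $F$. By (1), this ratio now involves $\kappa$.

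### 2.2 Impossibility of a pivotal limit

One could try to cancel $\kappa$ by mixing different orders, exponents and lags, in both the numerator and the normalizer. Let $\mathcal M$ be the linear span of all multipower kernels
$$F_\pi(x)=\prod_{a=0}^d\frac{|x_a|^{\pi_a}}{\mathsf E|Z_0|^{\pi_a}},\qquad 0\le\pi_a\le1,\quad\sum_a\pi_a=2,$$
with $d$ arbitrary. This space contains bipower variation, all $n$-power variations with $n\ge2$, and all their lag augmentations.

**Theorem 2 (Impossibility).** Suppose Assumption 2 holds with $w$ separated and $\nu>0$. Let $F_0=x_0^2-g$ with $g\in\mathcal M$, and let $F_1,\dots,F_\ell\in\mathcal M$. Suppose that all $F_j$ are centered, and that $R_1(F_j,F_j)>0$ for some $j\ge1$. Let $\psi:\mathbb R^\ell\to[0,\infty)$ be continuous, positive away from the origin, and such that $\psi(cx)=|c|\psi(x)$.

Then there are two smooth, positive, deterministic volatility paths under which, with $\mu=0$,
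$$\frac{V(F_0)}{\psi\{V(F_1),\dots,V(F_\ell)\}}$$
has different limit laws.

The kernels and $\psi$ may depend on the weight and on the noise law. The obstruction therefore persists even for Gaussian noise of known variance. Thresholds that are asymptotically inactive under the null do not affect it.

The proof shows that pivotality would force a polynomial identity among hypergeometric functions. Their behavior at infinity then forces the coefficient of $x_0^2$ to vanish.

**Remark 1.** The dependence on $\kappa$ comes from summing over overlapping starting points, but discarding the overlaps is expensive. For the bipower jump kernel, $P_{F,F}$ has nonnegative Taylor coefficients and starts at $r^4$. For the triangular weight on $(0,1/2)$, $\int\rho_\kappa^4<1/5$ for all $\kappa\in[0,1]$. Hence $R_\sigma(F,F)<c_\sigma^2P_{F,F}(1)/5$. Tiling the sample with disjoint windows of the same length gives $c_\sigma^2P_{F,F}(1)/2$, which is more than 2.5 times as large.

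## 3 Sum–difference self-normalizers

### 3.1 Construction

From now on, $w$ need not be separated. Given a kernel $F$ on $\mathbb R^{d+1}$, put $L=2(d+1)$ and
$$\Gamma(x,x')=\frac1{\sqrt2}\Big\{F\Big(\frac{x+x'}{\sqrt2}\Big)-F\Big(\frac{x-x'}{\sqrt2}\Big)\Big\}.$$
Let $G_0=F$. For $j\ge1$, let $G_j$ be the kernel $\Gamma\{(x_0,\dots,x_d),(x_{jL},\dots,x_{jL+d})\}$, and put $D_j=V(G_j)$.

To compute $D_j$, evaluate the original statistic on the two series $(\bar y_i\pm\bar y_{i+jLk})/\sqrt2$, subtract the results, and divide by $\sqrt2$.

**Theorem 3 (Orthogonal copies).** Let $F$ be a vector of $m$ kernels, and suppose Assumption 2 holds.

(i) For all $\sigma>0$, we have $m_{G_j}(\sigma)=0$ for $j\ge1$, and
$$R_\sigma(G_j,G_{j'})=\mathbb 1(j=j')\,R_\sigma(F,F),\qquad j,j'\ge0. \tag{2}$$

(ii) Suppose also that $F$ is regular and Assumption 1 holds. Put $D_0=V(F)-\int_0^1m_F(\sigma_t)\,dt$ and $\Sigma=\int_0^1R_{\sigma_t}(F,F)\,dt$. For fixed $\ell$, the vector $\delta^{-1/2}(D_0,\dots,D_\ell)$ converges stably to $\ell+1$ conditionally independent $\mathrm N(0,\Sigma)$ vectors.

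If moreover $\ell\ge m$ and $\Sigma$ is almost surely invertible, then
$$D_0^{\mathsf T}\Big(\frac1\ell\sum_{j=1}^\ell D_jD_j^{\mathsf T}\Big)^{-1}D_0$$
converges to Hotelling's $T^2$ law with dimension $m$ and $\ell$ degrees of freedom.

Identity (2) is exact at fixed $L$. No variance constant of the kernel, the weight or the noise has to be computed.

### 3.2 The jump test

For a regular jump kernel $F$, define
$$\hat\theta=V(F),\qquad \hat S=\Big(\frac1\ell\sum_{j=1}^\ell D_j^2\Big)^{1/2},\qquad T_\ell=\hat\theta/\hat S .$$
We reject when $\hat\theta>t_{\ell,\alpha}\hat S$, where $t_{\ell,\alpha}$ is the upper $\alpha$ quantile of Student's $t_\ell$ law.

**Theorem 4 (Properties of $T_\ell$).** Let $F$ be a regular jump kernel, and fix $\ell\ge1$ and $\alpha\in(0,1)$. Suppose Assumptions 1 and 2 hold.

(i) (Validity) We have $\Sigma>0$ almost surely, and $T_\ell$ converges stably to a $t_\ell$ variable independent of $\mathcal F$.

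(ii) (Consistency) Add to $X$ a pure-jump Itô semimartingale with locally bounded characteristics. Let $\theta$ be the sum of its squared jumps on $[0,1]$. Then $\hat\theta\to\theta$ and $\hat S\to0$ in probability. In particular, $\mathsf P(\text{no rejection},\ \theta>0)\to0$.

(iii) (Local alternative distribution) Add to $X$ finitely many jumps of sizes $\delta^{1/4}J_1,\dots,\delta^{1/4}J_n$. Here the $J_i$ are constants, and the jump times are distinct $\mathcal F$-measurable points of $(0,1)$. Then $T_\ell$ converges stably to a conditionally noncentral $t_\ell$ variable with noncentrality $\Sigma^{-1/2}\sum_iJ_i^2$.

The normalizer needs no threshold because $\Gamma(x,0)=\Gamma(0,x')=0$. An isolated jump makes the same leading contribution to the sum series and to the difference series, and the two cancel.

### 3.3 Choice of $\ell$ and of the lags

The local limit belongs to the same noncentral $t$ family as in Ma and Chan. Their power-retention table therefore applies, with our $\ell$ in place of their $\ell-1$. A larger $\ell$ has a cost, since the largest lag is $2\ell(d+1)$ windows. We show that this cannot be reduced by more than half.

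A *mixing scheme of span $\Lambda$* assigns to each kernel $F$ on $\mathbb R^{d+1}$ the functionals
$$G_j=\sum_ac_{ja}F\Big(\sum_if_{jai}\,\mathbf x_{t_i}\Big),\qquad j=1,\dots,\ell .$$
The sums are finite. The coefficients and the real lags $t_i\in[0,\Lambda]$ do not depend on $F$ or $w$. As before, $G_0=F$, and $R_\sigma$ integrates covariances over all time shifts.

**Proposition 2 (Minimal span).** If a mixing scheme satisfies (2) with $\nu=0$ for all regular kernels on $\mathbb R^{d+1}$ and all weights, then $\Lambda\ge\ell(d+1)$.

## 4 Discussion

With separated windows, lag augmentation keeps its covariance structure after pre-averaging, but the class $\mathcal M$ cannot deliver a pivotal jump statistic. Applying the lags inside the kernel does deliver one.

Theorem 2 concerns exact pivotality. It does not bound the size distortion from below, and the distortion may be small for a particular design. Its extension to weights that are not separated, or to exponents above one, remains open. Theorems 3 and 4 assume stationary noise independent of the price. They are first-order results, and we make no claim about finite-sample size.

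## Supplementary Material

### S1 Preliminaries

**Lemma S1 (Positive variance).** If $F$ is a jump kernel, then $R_\sigma(F,F)>0$ for all $\sigma>0$.

*Proof.* Write $\xi_s=\sigma\int w(u-s)\,dB_u+\nu\int w'(u-s)\,dB'_u$ for independent two-sided Brownian motions $B,B'$. For a smooth, compactly supported $\phi$, put
$$E_s=\exp\Big\{\lambda\int\phi(u-s)\,dB_u-\frac{\lambda^2}2\int\phi^2\Big\}.$$
Long-run covariance is a positive semidefinite form. If $R_\sigma(F,F)=0$, the Cauchy–Schwarz inequality and the Cameron–Martin formula therefore give
$$0=\int\mathsf{Cov}\{F(\mathbf x_0),E_s\}\,ds=\int\mathsf EF(\mathbf x_0+\lambda\sigma\mathbf h_s)\,ds,$$
where $\mathbf h_s$ has coordinates $\int w(u-a)\phi(u-s)\,du$, $0\le a\le d$. The integrand vanishes outside a fixed compact set. Dividing by $\lambda^2$ and letting $\lambda\to\infty$ gives $\int F(\mathbf h_s)\,ds=0$.

Now let $\phi$ approach a Dirac mass. Then $\mathbf h_s\to(w(s-a))_a$ uniformly, and this vector lies on a coordinate axis. Hence $\int F(\mathbf h_s)\,ds\to\int w^2=1$, a contradiction. ∎

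### S2 Proof of Theorem 1

By standard localization, we may assume that $\mu,\tilde\mu,\tilde\sigma,a,\sigma$ and $1/\sigma$ are bounded. We may use a common $d$ for all kernels, at a cost of $O_P(\delta)$.

Realize $e_j$ as a fixed function of $M^{1/2}(B_{j/M}-B_{(j-1)/M})$, where $B$ is a Brownian motion independent of $\mathcal F$. This leaves the joint law of the noise and $\mathcal F$ unchanged. Let $(\mathcal G_t)$ be generated by $(\mathcal F_t)$ and $B$, and write $\mathsf E_i=\mathsf E(\cdot\mid\mathcal G_{i/M})$.

Put $\mathbf y_i=(\bar y_i,\dots,\bar y_{i+dk})$. Let $U_i(\varsigma)$ be the same vector with $X$ replaced by $\varsigma W$, and let $U_i=U_i(\sigma_{i/M})$. For fixed $\varsigma$, $U_i(\varsigma)$ depends only on the increments of $(W,B)$ over $[i/M,(i+K)/M]$, where $K=(d+1)k+q_0$. All these vectors have bounded moments of every order. The estimates below are uniform for $\varsigma$ in compact subsets of $(0,\infty)$.

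*Step 1: Gaussian approximation.* After summation by parts, the noise part of $U_i(\varsigma)$ is a combination of $O(k)$ variables $e_j$ with coefficients $O(k^{-1/2})$. Since $w'$ has bounded variation, the covariance of two coordinates at lag $h$ is
$$\varsigma^2\gamma_w(h/k)+\nu^2\gamma_{w'}(h/k)+O(1/k).$$
By the Lindeberg theorem and uniform integrability,
$$\mathsf{Cov}\{F(U_i(\varsigma)),F(U_{i+h}(\varsigma))\}-\mathsf{Cov}\{F(\mathbf x_0),F(\mathbf x_{h/k})\}\to0 \tag{S1}$$
uniformly in $h$, where $\xi$ has volatility $\varsigma$.

Let $S$ be the Brownian part of $U_i(\varsigma)$, which is a nondegenerate Gaussian vector. The function $f(z)=\mathsf EF(S+z)$ is even and smooth, with derivatives of polynomial growth. Replace the $e_j$ by standard normal variables one at a time. By Taylor's formula, each replacement changes the mean of $f$ by
$$O(k^{-3/2})\,\|\mathsf E\nabla^3f(\zeta)\|+O(k^{-2}),$$
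where $\zeta$ is the sum of the remaining terms.

The function $\nabla^3f$ is odd, so it has mean zero under every centered Gaussian law. The same replacement argument, stopped at third order, gives $\mathsf E\nabla^3f(\zeta)=O(k^{-1/2})$. Summing over the $O(k)$ replacements yields
$$\mathsf EF(U_i(\varsigma))=m_F(\varsigma)+O(1/k). \tag{S2}$$

*Step 2: Freezing the volatility.* Let $\Delta_i=\mathbf y_i-U_i$ and $\zeta_i=F(\mathbf y_i)-F(U_i)$. We have $\mathsf E\|\Delta_i\|^2=O(\delta)$, so $\max_i\mathsf E\|\zeta_i\|^2\to0$. The variables $\zeta_i-\mathsf E_i\zeta_i$ are uncorrelated at lags of $K$ or more. Their average is therefore $o_P(\delta^{1/2})$. It remains to show that
$$\frac1M\sum_i\mathsf E\|\mathsf E_i\zeta_i\|=o(\delta^{1/2}). \tag{S3}$$

In case (b), the Brownian parts of $\mathbf y_i$ and $U_i$ are nondegenerate centered Gaussian vectors whose covariances differ by $O(\delta)$. Hence $\mathsf E_i\zeta_i=O(\delta)$.

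In case (a), take $F$ scalar. It is differentiable almost everywhere, and the $U_i$ are tight with uniformly bounded densities. Thus
$$\zeta_i=\nabla F(U_i)^{\mathsf T}\Delta_i+\epsilon_i\|\Delta_i\|,$$
where $\epsilon_i\to0$ in probability uniformly in $i$, with bounded moments. The last term is $o(\delta^{1/2})$ in $L^1$.

With $t=i/M$, each coordinate of $\Delta_i$ has the form
$$\delta^{-1/2}\int\phi(s)\{\mu_s\,ds+(\sigma_s-\sigma_t)\,dW_s\},$$
where $\phi$ is deterministic, bounded and supported in $[t,t+(d+1)\delta]$. Replace $\mu_s$ by $\mu_t$, and $\sigma_s-\sigma_t$ by $\tilde\sigma_t(W_s-W_t)+N_s-N_t$. Since $\mu$ and $\tilde\sigma$ are bounded and càdlàg, the $L^2$ error is $o(\delta^{1/2})$ on average over $i$.

The term involving $N$ contributes nothing. Indeed, given $\mathcal G_t$ and $B$, we can write $\nabla F(U_i)$ as a constant plus $\int H_s\,dW_s$, where $H_s$ is a functional of the increments of $W$ on $[t,s]$. By martingale representation again, $H_s$ is uncorrelated with $N_s-N_t$.

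The other terms equal $\delta^{1/2}A_i$, where $\mathsf E_i\|A_i\|^2$ is bounded and $A_i$ is unchanged when the increments of $W$ change sign. With $S$ the Brownian part of $U_i$, the functions
$$z\mapsto\mathsf E_i\{\nabla F(S+z)^{\mathsf T}A_i\}$$
are therefore odd. They have uniform polynomial growth, and they are locally equicontinuous because translation is continuous in $L^2$. The noise part of $U_i$ is independent of $(\mathcal G_t,W)$ and has a symmetric limit law. The means of these functions at the noise part thus tend to zero uniformly. This proves (S3).

*Step 3: Martingale limit.* Put $\chi_i(\varsigma)=F(U_i(\varsigma))-\mathsf EF(U_i(\varsigma))$. The Riemann sum for $\int m_F(\sigma_t)\,dt$ has error $O_P(M^{-1/2})$. By (S2) and Step 2, it suffices to treat
$$\delta^{-1/2}M^{-1}\sum_i\chi_i(\sigma_{i/M}).$$

Split the indices into blocks of length $(p+1)K$, where $p=\lfloor\log M\rfloor$. Delete the last $K$ indices of each block and the final incomplete block. Freeze $\sigma$ at the start of each block. By the variance bound used in Step 2, these changes are $o_P(1)$.

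The normalized block sums $\Xi_b$ are martingale differences with the following four properties.

- By (S1), their conditional covariances, summed up to time $t$, converge in probability to $\int_0^tR_{\sigma_s}(F,F)\,ds$.
- We have $\sum_b\mathsf E\|\Xi_b\|^4=O(p^3\delta)\to0$.
- Their summed conditional covariations with $(W,B)$ tend to zero. Indeed, $U_i(\varsigma)$ and $\delta^{-1/2}$ times the increment of $(W,B)$ over $[i/M,(i+K)/M]$ have a centered joint Gaussian limit, and $F$ is even.
- Their conditional covariations with any bounded martingale orthogonal to $(W,B)$ vanish, by martingale representation.

These are the hypotheses of Jacod and Shiryaev (2003, Theorem IX.7.28). That theorem gives stable convergence to a conditionally centered Gaussian limit with the stated covariance. ∎

### S3 Proofs for Section 2

For $(Z,Z')$ standard normal with correlation $r$, Nabeya (1951) gives
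$$\eta_{p,q}:=\frac{\mathsf E|Z|^p|Z'|^q}{\mathsf E|Z|^p\,\mathsf E|Z|^q}={}_2F_1\Big(-\frac p2,-\frac q2;\frac12;r^2\Big).$$
In particular, $\eta_{0,q}=1$ and $\eta_{2,q}=1+qr^2$.

**Proof of Proposition 1.** By (1), it suffices to consider $P$. The gaps in $\mathcal I_j$ exceed $b$, so a translate of $\mathcal I_j$ meets $\{0,\dots,b\}$ at most once. Each point of this set is met by exactly $n$ translates. Thus $P_{F,Q_j}$ does not depend on $j$.

Next, $P_{Q_j,Q_{j'}}=\sum_h(\eta_{2/n,2/n}^{m_h}-1)$, where $m_h=|\mathcal I_j\cap(\mathcal I_{j'}+h)|$. We use the overlap count of Ma and Chan. The shifts that align the two progressions give $n-1-|i|$ matches, for $|i|\le n-2$. Another $2(n-1)$ shifts put one initial point on the other progression and give one match. The zero shift matches the initial points. These shifts are all distinct, except that the zero shift also aligns the progressions when $j=j'$. ∎

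The proof of Theorem 2 rests on two lemmas. In both, the subscripts $p,q$ range over a finite subset of $(0,1]$.

**Lemma S2 (Removal of the weight).** Let $w$ be separated, and let $P(r)$ be a polynomial in $r^2$ and the $\eta_{p,q}$, with complex coefficients. If
$$I(\kappa):=\int_{-1/2}^{1/2}P\{\rho_\kappa(u)\}\,du=0\qquad\text{for all }\kappa\in(0,1),$$
then $P$ is a polynomial in $r^2$.

*Proof.* We may assume that the coefficients are real. Extend $\rho_\kappa$ affinely to all $\kappa$, and put $\dot\rho=\rho_1-\rho_0$.

The functions $\rho_0,\rho_1$ are Lipschitz. They are the characteristic functions of densities proportional to $|\hat w(\lambda)|^2$ and $\lambda^2|\hat w(\lambda)|^2$. By the strict Cauchy–Schwarz inequality, the second density has a larger, possibly infinite, second moment. Hence $\dot\rho<0$ on a punctured neighborhood of zero. It follows that
$$\kappa^*=\max\{\kappa:\|\rho_\kappa\|_\infty\le1\}\in[1,\infty).$$

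Take $\kappa_i\downarrow\kappa^*$ and $u_i$ with $|\rho_{\kappa_i}(u_i)|>1$. Near zero we have $0<\rho_{\kappa_i}\le\rho_0\le1$, so the $u_i$ have a limit point $u^*\ne0$. At this point $|\rho_{\kappa^*}(u^*)|=1$. Since $|\rho_0(u^*)|<1$, we also have $\dot\rho(u^*)\ne0$.

For complex $\kappa$ in the disc with diameter $[0,\kappa^*]$, we have $|\rho_\kappa|\le1$. The Taylor series of $P$ converges absolutely on the closed unit disc. Thus $I$ is holomorphic inside the first disc, and so it vanishes there. For every $n$,
$$\int P^{(n)}\{\rho_\kappa(u)\}\,\dot\rho(u)^n\,du=0,\qquad 0<\kappa<\kappa^*. \tag{S4}$$

Near $r=1$, each $\eta_{p,q}$ is an analytic function plus $(1-r)^{(1+p+q)/2}$ times an analytic function. The second term carries a factor $\log(1-r)$ when $p+q=1$ (DLMF, §15.8). Hence $P$ is a finite sum of terms $(1-r)^s\log^m(1-r)$ times analytic functions.

Suppose that $P$ is not analytic at $1$. Among the nonanalytic monomials in its expansion, take the smallest $s$, and then the largest $m$. For an even $n>s+2$, this monomial dominates $P^{(n)}$ as $r\uparrow1$. Since $P^{(n)}$ is even, after changing the sign of $P$ if necessary,
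$$P^{(n)}(r)\ge(1-|r|)^{-2}-C,\qquad |r|<1 .$$
On the other hand, $1-|\rho_\kappa(u)|\le C'(|u-u^*|+\kappa^*-\kappa)$. As $\dot\rho^{\,n}\ge0$ and $\dot\rho(u^*)\neq0$, the integral in (S4) tends to $+\infty$ as $\kappa\uparrow\kappa^*$. This is a contradiction.

As a function of $z=r^2$, $P$ is analytic on $\mathbb C\setminus[1,\infty)$ and continues across $(1,\infty)$ from either side. The two continuations agree near $1$, and hence along the whole cut. So $P$ is entire in $z$. Hypergeometric functions grow at most polynomially on the cut plane, and Liouville's theorem completes the proof. ∎

The next argument is an elementary instance of the monodromy approach to algebraic independence; compare Kolchin (1968).

**Lemma S3 (Hypergeometric identities).** Let $\Phi$ be a complex polynomial in variables indexed by unordered pairs $\{p,q\}$. Suppose that $\Phi((\eta_{p,q}))$ is a polynomial in $r^2$. Then, for every $p$, the partial derivative $\Phi_p=\partial\Phi/\partial\eta_{p,p}$ vanishes at $(1,\dots,1)$.

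*Proof.* Continue the identity to $r^2=-x^2$ with $x$ real. As a function of $x$, $\eta_{p,q}$ solves
$$(1+x^2)y''+(1-p-q)xy'+pq\,y=0,$$
whose exponents at infinity are $p$ and $q$. If $p\ne q$, then $0<|p-q|<1$, so the expansion at $+\infty$ contains no logarithm. If $p=q$, the even and odd solutions are
$$u_p=\eta_{p,p},\qquad v_p=x\,{}_2F_1\Big(\frac{1-p}2,\frac{1-p}2;\frac32;-x^2\Big).$$

Let $\mathcal A$ be the algebra of analytic functions on $\mathbb R$ generated by $x^2$ and all the $\eta_{p,q}$ and $v_p$. For large $x$, each element is uniquely a polynomial in $\log x$ whose coefficients are finite sums of real powers of $x$ times convergent power series in $1/x$.

Let $\mathcal D$ be formal differentiation with respect to $\log x$ in this representation. It annihilates $x^2$ and the $\eta_{p,q}$ with $p\ne q$. It maps the span of $u_p,v_p$ onto the multiples of the logarithm-free solution
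$$y_p=x^p\,{}_2F_1\Big(-\frac p2,\frac{1-p}2;1;-x^{-2}\Big).$$
Thus $\mathcal D$ is a derivation of $\mathcal A$.

In the rest of this proof, $\Gamma$ is the gamma function. With $a=-p/2$, the connection formulas (DLMF, 15.8.8 and 15.8.2) give
$$\mathcal Du_p=\frac{2\sqrt\pi}{\Gamma(a)\Gamma(\frac12-a)}\,y_p,\qquad y_p=\frac{\sqrt\pi}{\Gamma(a+\frac12)\Gamma(1-a)}\,u_p-\frac{2\sqrt\pi}{\Gamma(a)\Gamma(\frac12-a)}\,v_p .$$
By the reflection formula, $\mathcal Du_p=A_pu_p+B_pv_p$, where
$$A_p=-\frac{\sin\pi p}{\pi}\le0,\qquad B_p=-\frac{\pi p^2}{\{\Gamma(1-\frac p2)\,\Gamma(\frac{1+p}2)\}^2}<0. \tag{S5}$$
For example, $u_1=(1+x^2)^{1/2}-x\operatorname{arsinh}x$ and $\mathcal Du_1=-x=-v_1$. Since $\mathcal D^2u_p=0$, we also have $\mathcal Dv_p=-(A_p/B_p)\mathcal Du_p$.

The reflection $\iota:f(x)\mapsto f(-x)$ is an automorphism of $\mathcal A$. Hence $\mathcal D_\pm=(\mathcal D\pm\iota\mathcal D\iota)/2$ are derivations, and
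$$\mathcal D_+u_p=A_pu_p,\quad \mathcal D_+v_p=-A_pv_p,\quad \mathcal D_-u_p=B_pv_p,\quad \mathcal D_-v_p=-\frac{A_p^2}{B_p}u_p .$$
Start from $\mathcal D_-$, apply $\frac12[\,\cdot\,,\mathcal D_+]$ repeatedly, and take linear combinations. For every polynomial $f$, this gives a derivation $\mathcal D_f$ with
$$\mathcal D_fu_p=f(A_p)B_pv_p,\qquad \mathcal D_fv_p=-f(-A_p)\frac{A_p^2}{B_p}u_p .$$
It follows that $[\mathcal D_f,\mathcal D_-]u_p=\{f(A_p)-f(-A_p)\}A_p^2u_p$.

All these derivations annihilate $x^2$ and the $\eta_{p,q}$ with $p\ne q$. Apply $\mathcal D_f$ to the identity for $\Phi$, divide by $x$, and let $x\to0$. Then apply $[\mathcal D_f,\mathcal D_-]$ to the identity and set $x=0$. With $\varphi_q=\Phi_q(1,\dots,1)$, we obtain
$$\sum_qf(A_q)B_q\varphi_q=0,\qquad\sum_q\{f(A_q)-f(-A_q)\}A_q^2\varphi_q=0. \tag{S6}$$

Fix $p$. Choose $f$ equal to one at $A_p$ and zero at every other point of the set $\{\pm A_q\}$. We have $A_q=A_p$ only for $q\in\{p,1-p\}$. If $p$ is the only such subscript, the first equation gives $\varphi_p=0$. Otherwise $p\notin\{1/2,1\}$, and (S6) reads
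$$B_p\varphi_p+B_{1-p}\varphi_{1-p}=0,\qquad\varphi_p+\varphi_{1-p}=0 .$$
By (S5), $B_p/B_{1-p}=p^2/(1-p)^2\ne1$. So again $\varphi_p=0$. ∎

**Proof of Theorem 2.** Let $\Sigma_\sigma=(R_\sigma(F_i,F_j))_{0\le i,j\le\ell}$.

*Step 1: Reduction to positive definite matrices.* Let $H$ be a real combination of the $F_j$. By Mehler's formula, $P_{H,H}$ is a power series in $r^2$. Its coefficients are the long-run variances of the Hermite components of $H$, so they are nonnegative. By (1), whether $R_\sigma(H,H)$ vanishes does not depend on $\sigma$.

We may therefore discard the null directions among $F_1,\dots,F_\ell$ and restrict $\psi$ to their orthogonal complement. By hypothesis, this leaves $\ell\ge1$. The sum of $F_0$ and any combination of $F_1,\dots,F_\ell$ is a jump kernel. By Lemma S1, every $\Sigma_\sigma$ is now positive definite.

By Theorem 1(b), the limit law is that of $T=Z_0/\psi(Z_1,\dots,Z_\ell)$, where $Z\sim\mathrm N(0,\int_0^1\Sigma_{\sigma_t}dt)$. Suppose that this law is the same for all smooth positive paths.

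*Step 2: The matrices $\Sigma_\sigma$ are proportional.* If not, rescale two of them to distinct matrices $S_0,S_1$ of trace one, and put $S_u=(1-u)S_0+uS_1$. Approximating two-level volatility paths by smooth ones shows that the law of $T$ under $\mathrm N(0,S_u)$ is constant for $u\in[0,1]$.

The matrix $S_u$ is positive definite on a bounded open interval containing $[0,1]$. On this interval, $\mathsf P(|T|>t)$ is real-analytic in $u$, and hence constant. At an endpoint, $S_u$ is nonzero and its range $E$ has dimension at most $\ell$. Since $|T|$ is a continuous $[0,\infty]$-valued function of $Z\ne0$, it has the same law at this endpoint.

Under a positive definite covariance, $\mathsf P(|T|>t)\asymp t^{-\ell}$ as $t\to\infty$. At the endpoint, $|T|$ is bounded if $(1,0,\dots,0)\notin E$, and otherwise $\mathsf P(|T|>t)\asymp t^{1-\dim E}$. Both cases are contradictions.

*Step 3: A polynomial identity.* By proportionality, a real combination $F'$ of $F_0$ and $F_1$ satisfies $R_\sigma(F_0,F')=0$ and $R_\sigma(F',F')=R_\sigma(F_0,F_0)$ for all $\sigma$. Put $H=F_0+\mathrm iF'$, and extend $R_\sigma$ and $P$ bilinearly. Then $R_\sigma(H,H)=0$ for all $\sigma$. Write
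$$H=c_0x_0^2+\sum_\pi c_\pi F_\pi .$$
Here $\operatorname{Re}c_0=1$, and centering gives $\sum_\pi c_\pi=-c_0$.

The terms of $P_{H,H}$ that involve $c_0$ are multiples of $r^2$. With the exponent vectors extended by zeros, the remaining terms are
$$\Phi=\sum_{\pi,\pi'}c_\pi c_{\pi'}\sum_h\Big(\prod_a\eta_{\pi_a,\pi'_{a-h}}-1\Big).$$
As $\sigma$ ranges over $(0,\infty)$, $\kappa$ ranges over $(0,1)$. By (1) and Lemma S2, $\Phi$ is a polynomial in $r^2$.

Let $n_p(\pi)$ be the number of coordinates of $\pi$ equal to $p$. Each such coordinate of $\pi$ meets each such coordinate of $\pi'$ at exactly one shift. Hence
$$\Phi_p(1,\dots,1)=\Big\{\sum_\pi c_\pi n_p(\pi)\Big\}^2 .$$
By Lemma S3, this vanishes for every $p$. Therefore
$$0=\sum_pp\sum_\pi c_\pi n_p(\pi)=2\sum_\pi c_\pi=-2c_0,$$
which contradicts $\operatorname{Re}c_0=1$. ∎

### S4 Proofs for Section 3

**Proof of Theorem 3.** Since $F$ is even, $\Gamma(x,x')$ is odd in $x$ and odd in $x'$. Call two times *close* if they differ by less than $L/2=d+1$. If $s$ is close to none of a collection of times, then $\mathbf x_s$ is independent of the vectors at those times jointly. In particular, $m_{G_j}=0$ for $j\ge1$.

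No time $s$ is close to both $0$ and $jL$. Integrating out the isolated vector and using oddness gives
$$\mathsf E\{F(\mathbf x_s)\Gamma(\mathbf x_0,\mathbf x_{jL})^{\mathsf T}\}=0 .$$
This proves (2) when exactly one index is zero.

For $j,j'\ge1$, consider
$$C(s)=\mathsf E\{\Gamma(\mathbf x_0,\mathbf x_{jL})\,\Gamma(\mathbf x_s,\mathbf x_{s+j'L})^{\mathsf T}\}.$$
By oddness, $C(s)=0$ unless each of the four times is close to another. Each time is close to at most one member of the other pair. The matching of $s$ with $jL$ and of $s+j'L$ with $0$ would require $(j+j')L<L$, which is impossible. Hence $C(s)\ne0$ requires $|s|<L/2$ and $|s+(j'-j)L|<L/2$, which force $j=j'$.

In that case, $(\mathbf x_0,\mathbf x_s)$ and $(\mathbf x_{jL},\mathbf x_{s+jL})$ are independent, identically distributed, centered Gaussian vectors. Their sum and difference, divided by $\sqrt2$, are again independent copies of $(\mathbf x_0,\mathbf x_s)$. Thus
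$$C(s)=\mathsf{Cov}\{F(\mathbf x_0),F(\mathbf x_s)\}.$$
Both sides vanish for $|s|\ge L/2$. Integration over $s$ gives (2).

If $F$ is regular, so is each $G_j$. Part (ii) follows from Theorem 1(a) and the continuous mapping theorem. ∎

**Proof of Theorem 4.** *(Validity)* This follows from Theorem 3 and Lemma S1, since $m_F\equiv0$.

*(Local alternative distribution)* Each $H\in\{F,G_1,\dots,G_\ell\}$ is two-homogeneous and locally Lipschitz. Considering the larger of $x$ and $y$ gives
$$|H(x+y)-H(x)-H(y)|\le C\|x\|\|y\|. \tag{S7}$$

Suppose that finitely many jumps, of sizes $z_1,\dots,z_n$, are added at distinct times in $(0,1)$. For large $M$, each summand meets at most one jump. The jump adds a vector that lies on a coordinate axis and has norm $O(\delta^{-1/2}\max_i|z_i|)$. Only $O(k)$ summands are affected. On the axes, $F(x)=x_0^2$ and $G_j(x)=0$ for $j\ge1$.

For the continuous price, $\max_i|\bar y_i|=O_P(M^\epsilon)$ for every $\epsilon>0$. Let $V^c$ denote the statistic without jumps. By (S7),
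$$V(H)=V^c(H)+\mathbb 1(H=F)\{1+o_P(1)\}\sum_iz_i^2+O_P\big(\delta^{1/2}M^\epsilon\max_i|z_i|\big). \tag{S8}$$
For $z_i=\delta^{1/4}J_i$ and $\epsilon<1/8$, the remainder is $o_P(\delta^{1/2})$. Theorem 3 now gives (iii).

*(Consistency)* For finitely many fixed jumps, (S8) gives the claim. In general, retain the jumps larger than $\epsilon$ in absolute value, and call the rest of the added process $X^\epsilon$. After localization, $X^\epsilon$ is the sum of a Lipschitz process and a martingale whose expected quadratic variation tends to zero with $\epsilon$.

Let $\mathcal E_\epsilon$ be $M^{-1}$ times the sum of the squared pre-averaged returns of $X^\epsilon$. By orthogonality of martingale increments, $\lim_{\epsilon\downarrow0}\limsup_M\mathsf E\mathcal E_\epsilon=0$. For the observed process, $M^{-1}\sum_i\bar y_i^2=O_P(1)$. By (S7) and the Cauchy–Schwarz inequality, removing $X^\epsilon$ changes $V(H)$ by at most
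$$C\Big\{\Big(M^{-1}\sum_i\bar y_i^2\Big)^{1/2}\mathcal E_\epsilon^{1/2}+\mathcal E_\epsilon\Big\}.$$
Letting $M\to\infty$ and then $\epsilon\downarrow0$ proves (ii). ∎

**Proof of Proposition 2.** Take $\sigma=1$ and $F=(x_0+x_l)^2$, where $0\le l\le d$. The process $\tilde\xi_s=\xi_s+\xi_{s+l}$ has covariance $\gamma=\gamma_{\tilde w}$, where $\tilde w=w+w(\cdot-l)$. We can write
$$G_j=\sum_{i,i'}q_{jii'}\,\tilde\xi_{t_i}\tilde\xi_{t_{i'}},$$
with symmetric coefficients that do not depend on $l$ or $w$.

Let $\beta_j$ be the signed measure that puts mass $q_{jii'}$ at $t_i-t_{i'}$, and let $\beta_0$ be the unit mass at zero. These measures are symmetric and have finite support in $[-\Lambda,\Lambda]$. The Gaussian fourth-moment formula gives
$$R_1(G_j,G_{j'})=2\int(\gamma*\gamma)\,d(\beta_j*\beta_{j'}).$$
By (2), the measure $\lambda=\beta_j*\beta_{j'}-\mathbb 1(j=j')\beta_0$ annihilates every such $\gamma*\gamma$.

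Suppose that $\lambda$ has an atom in $[0,L)$, and let $s$ be the smallest. Write $s/2=l+a$ with $l\in\{0,\dots,d\}$ and $0\le a<1$. Choose $w\ge0$ positive exactly on $(0,a+\epsilon)$. Then $\gamma*\gamma$ is positive at $\pm s$ and vanishes outside $[-s-2\epsilon,s+2\epsilon]$. For small $\epsilon$, its integral against $\lambda$ is nonzero, a contradiction.

Hence the translates of $\beta_0,\dots,\beta_\ell$ by $t\in[0,L)$ are orthonormal with respect to counting measure on $\mathbb R$. We finish with a counting argument of the kind used for zero-correlation-zone sequences (Tang, Fan and Matsufuji, 2000). By Bessel's inequality, for every $x$,
$$\sum_{j=0}^\ell\sum_{t\in[0,L)}\beta_j(\{x-t\})^2\le1 .$$
Integrating over $x\in[-\Lambda,\Lambda+L)$ gives $(\ell+1)L\le2\Lambda+L$. Therefore $\Lambda\ge\ell(d+1)$. ∎

## References

Aït-Sahalia, Y., Jacod, J. and Li, J. (2012). Testing for jumps in noisy high frequency data. *Journal of Econometrics* 168, 207–222.

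Andersen, T. G., Dobrev, D. and Schaumburg, E. (2012). Jump-robust volatility estimation using nearest neighbor truncation. *Journal of Econometrics* 169, 75–93.

Christensen, K., Podolskij, M., Thamrongrat, N. and Veliyev, B. (2017). Inference from high-frequency data: A subsampling approach. *Journal of Econometrics* 197, 245–272.

Christensen, K., Timmermann, A. and Veliyev, B. (2026). Warp speed price moves: Jumps after earnings announcements. arXiv:2601.08962.

DLMF. *NIST Digital Library of Mathematical Functions*, Chapter 15.

Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: The pre-averaging approach. *Stochastic Processes and their Applications* 119, 2249–2276.

Jacod, J. and Shiryaev, A. N. (2003). *Limit Theorems for Stochastic Processes*, 2nd ed. Springer.

Kolchin, E. R. (1968). Algebraic groups and algebraic dependence. *American Journal of Mathematics* 90, 1151–1164.

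Langsrud, Ø. (2005). Rotation tests. *Statistics and Computing* 15, 53–60.

Ma, T. T. and Chan, K. W. (2026). Self-normalized jump test for high-frequency data. arXiv preprint, November 2026.

Nabeya, S. (1951). Absolute moments in 2-dimensional normal distribution. *Annals of the Institute of Statistical Mathematics* 3, 2–6.

Podolskij, M. and Vetter, M. (2009). Bipower-type estimation in a noisy diffusion setting. *Stochastic Processes and their Applications* 119, 2803–2831.

Subba Rao, S. (2018). Orthogonal samples for estimators in time series. *Journal of Time Series Analysis* 39, 313–337. arXiv:1611.00398.

Tang, X. H., Fan, P. Z. and Matsufuji, S. (2000). Lower bounds on correlation of spreading sequence set with low or zero correlation zone. *Electronics Letters* 36, 551–552.
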